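# Lower Bounds for Model Selection in Contextual Bandit Problems under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic CORRAL (Pacchiano et al., 2020) combines $M$ black-box contextual bandit algorithms, one of which has regret $c\sqrt n$ after $n$ rounds, and attains regret $\widetilde O(c^2\sqrt{MT})$. It uses i.i.d. contexts, a candidate regret bound for each base algorithm, and logarithmically many restarts. We determine how far these requirements can be weakened.

Suppose that the context distributions differ by a density ratio of at most $\lambda$, the candidate bounds are accurate up to a factor $\Gamma$, and each base algorithm can be started $k$ times. We prove that, up to logarithms, every meta-algorithm loses an extra factor
$$\min\left\{\lambda^{1/(2k)},\ \Gamma^{1/(2k)},\ (T/M)^{1/(8k+2)}\right\},$$
even with two actions, and we give an algorithm that loses no more. Any one of the three requirements is therefore enough. With none of them, the best exponent of $T$ is $3/5$, and $\Theta(\log T/\log\log T)$ restarts are necessary and sufficient to bring it back to $1/2$. We obtain matching bounds for every base rate $cn^\alpha$ with $\alpha\in[1/2,1)$. A second lower bound shows that a meta-algorithm that neither restarts nor replays past policies loses the $\sqrt T$ rate after a single shift of ratio $2$.

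## 1 Introduction

A learner facing a contextual bandit problem usually has several algorithms available and does not know which of them suits the environment. Black-box model selection leaves this choice to a meta-algorithm, which decides in each round which of $M$ base algorithms to follow. If some base has regret at most $cn^\alpha$ after $n$ rounds, the aim is regret of order $T^\alpha$ times a polynomial in $c$ and $M$.

Pacchiano et al. [PPA+20, Theorem 4.11] achieve this aim. With a learning rate that is not tuned to $c$, their Stochastic CORRAL algorithm has regret
$$\widetilde O\big(c^{1/\alpha}M^{1-\alpha}T^\alpha\big). \tag{1}$$
Its main device is a smoothing wrapper, which replays policies that a base used earlier. The result also draws on three resources: the contexts are i.i.d., each base comes with a candidate regret bound, and each base may be restarted logarithmically many times. We ask how much of these resources can be given up.

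**Covariate shift and old base algorithms.** An algorithm that has run for $n$ rounds with little regret can lose almost $cn^\alpha$ more without violating its guarantee. With i.i.d. contexts this unused allowance is harmless, because the early rounds have already shown how much reward is attainable.

Now suppose that the population of contexts changes while the reward function stays fixed. An old base that starts to do badly may be misspecified. It may also be spending its allowance before it finds a better policy for the new population. The older it is, the more it costs to wait and see. A young copy has a small allowance, but it has not yet learned an accurate policy. Our lower bounds come from this conflict.

Restarts and copies appear throughout the literature. The original CORRAL [ALNS17] restarts a base whenever its sampling probability halves. Cutkosky et al. [CDP20] run a copy for each guess of the regret bound. Arora et al. [AMM21] use copies to turn expected guarantees into high-probability ones. In adversarial environments, Pacchiano et al. [PDG22] sample the bases at fixed rates and restart them after each elimination. Jin et al. [JLR+23] stabilize a base by keeping one copy for each dyadic range of its sampling probability. Adversarial contexts are also treated in [PDGB20, CDP20], for optimistic bases with known candidate bounds.

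For i.i.d. contexts, data-driven regret balancing [PDG24] shows that these devices can be avoided. It attains $\widetilde O(cM\sqrt T+c^2\sqrt{MT})$ with no candidate bounds, no restarts and no replay. The known lower bounds [PPA+20, MZ21, ZN22] use stationary environments and are consistent with this rate. To our knowledge, no earlier result shows that shifting contexts make restarts or replay necessary.

**Contributions.**

- **A lower bound for every number of restarts.** Theorem 5.1 bounds the unavoidable loss over (1) in terms of the size of the shift, the accuracy of the candidate bounds and the number of copies. The meta-algorithm may inspect and replay all policies, and may play actions of its own. In particular, with arbitrary contexts and no candidate bounds, no fixed number of restarts gives regret $\mathrm{poly}(c,M)\,\widetilde O(T^\alpha)$.
- **A matching algorithm.** Theorem 4.1 attains the lower bound up to logarithmic factors, in all parameters at once.
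- **A lower bound without replay.** Theorem 5.5 shows that replay, the idea behind the smoothing of [PPA+20], gives a polynomial advantage under very mild shifts. It implies that data-driven regret balancing can have regret $\widetilde\Omega(T^{3/4})$ after one shift of ratio $2$, although one base has zero regret.

## 2 Problem Statement

Fix $2\le M\le T$ and $\alpha\in[1/2,1)$. Write $H=T/M$ and $L=\lceil\log_2T\rceil$, so that $M^{1-\alpha}T^\alpha=MH^\alpha=TH^{\alpha-1}$.

The context set $\mathcal X$ and the action set are arbitrary finite sets. In round $t$ a context $x_t$ is drawn from a distribution $D_t$, which may depend on the earlier rounds. The learner plays $a_t$ and receives $r_t\in[0,1]$. The conditional law of $r_t$ depends only on $(x_t,a_t)$ and has mean $f(x_t,a_t)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_af(x_t,a)-f(x_t,a_t)\Big).$$
A policy $\pi$ maps contexts to distributions over actions. Its regret at $x$ is
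$$g(x,\pi)=\max_af(x,a)-\mathbb E_{a\sim\pi(x)}f(x,a)\in[0,1].$$

**Assumption 2.1 (Bounded shift).** $D_t(x)\le\lambda D_s(x)$ for all $s,t,x$.

The case $\lambda=1$ is that of i.i.d. contexts, and $\lambda=\infty$ imposes no restriction.

A *copy* of a base algorithm holds a policy. To *train* the copy in round $t$ means to draw $a_t$ from this policy and give $(x_t,a_t,r_t)$ to the copy, which may then change its policy. The *age* of a copy is the number of times it has been trained.

**Definition 2.2 ($c$-boundedness).** A base is $c$-bounded if, however the contexts of its training rounds are chosen, with probability at least $1-1/T$,
$$\sum_{s=1}^n g(x_{(s)},\pi_{(s)})\le cn^\alpha\qquad\text{for all }n\le T.$$
Here $x_{(s)}$ and $\pi_{(s)}$ are the context and the policy of its $s$-th training round.

This is the boundedness of [PPA+20, Definition 2.1], required for adaptively chosen contexts. A well-specified OFUL [APS11] is an example. A $c$-bounded base that runs alone therefore keeps its guarantee under any shift.

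**Assumption 2.3 (Candidate bounds).** Each base $i$ comes with a known number $\gamma_i\ge1$. Some unknown base $i_\star$ is $c$-bounded for an unknown $c\in[\gamma_{i_\star},\Gamma\gamma_{i_\star}]$.

Nothing is assumed about the other bases. The case $\Gamma=1$ corresponds to the candidate bounds of [PPA+20]. The case $\gamma_i=1$, $\Gamma=\infty$ corresponds to having none, as in [PDG24].

**Definition 2.4 (Meta-algorithms).** A *$k$-copy meta-algorithm* has $k$ fresh copies of each base. In round $t$ it sees $x_t$, all earlier contexts, actions and rewards, and all current and past policies of all copies. It then either trains one copy or plays an action of its own choice. It has no other access to the bases. It is *replay-free* if $k=1$ and it trains a copy in every round.

Restarting a base amounts to moving on to a fresh copy, so $k$ copies allow $k-1$ restarts. They may also be run in parallel.

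**Definition 2.5 (Overhead).** Fix $\beta\ge1/\alpha$. A meta-algorithm has *overhead* $A\ge1$ if, on every problem satisfying Assumptions 2.1 and 2.3,
$$R(T)\le A\,c^\beta M^{1-\alpha}T^\alpha .$$

The guarantee (1) corresponds to $\beta=1/\alpha$ and polylogarithmic overhead. Larger values of $\beta$ give weaker guarantees. The meta-algorithm may depend on $T,M,\alpha,\beta,k,\lambda$ and $\Gamma$.

Our results are stated in terms of
$$\rho=\frac{\alpha(\beta-1)}{1-\alpha}\ge1,\qquad S=1+\rho+\dots+\rho^{k-1},$$
$$A_\star=\min\left\{\Gamma^{\frac{1-\alpha}{S}},\ \ \lambda^{\frac{1-\alpha}{(\beta-1)S}},\ \ H^{\frac{(1-\alpha)^2}{1-\alpha+\beta S}}\right\}. \tag{2}$$
For $\alpha=1/2$ and $\beta=2$ we have $S=k$, and (2) is the expression in the abstract.

## 3 The Restart-and-Replay Algorithm

We begin with the algorithm, since it shows what the lower bound must rule out. Each copy is trained at a constant rate and has a budget for the cost of its training. When the budget runs out, the guess of the coefficient goes up and a fresh copy starts at a lower rate. After the last copy, the policies of the first copy are replayed.

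Replay comes from [PPA+20], constant rates from [PDG22, JLR+23], and increasing guesses from [CDP20, PDG24]. The choice among the bases is made by EXP3 [ACFS02].

> **Algorithm 1: Restart-and-Replay**
>
> **Input:** $A\ge1$. Set $b=18LAH^\alpha$ and $\eta=\sqrt{\ln M/(MT)}$.
>
> Each base $i$ has a guess $\hat c_i$, initially $\gamma_i$, and one active copy. Whenever a copy is activated, give it a counter $Z_i=0$ and set
> $$N_i=H\big(A\hat c_i^{\,\beta-1}\big)^{-1/(1-\alpha)},\qquad p_i=N_i/(4T).$$
> Let $\sigma_{t,i}$ be the policy of the active copy in round $t$. Once all $k$ copies of base $i$ have retired, set $p_i=0$. From then on, $\sigma_{t,i}$ is the uniform mixture of the policies $\sigma_{s,i}$ over the rounds $s$ in which the first copy was active.
>
> **For** $t=1,\dots,T$:
>
> 1. Independently of $x_t$, draw a mode. For each $i$, the modes "train $i$" and "control $i$" each have probability $p_i$. The remaining probability goes to "plain".
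> 2. In mode "train $i$", train the active copy of base $i$, subtract $r_t$ from $Z_i$, and set $\hat\ell_t=0$.
> 3. In any other mode, draw $I_t$ from $\mu_{t,i}\propto\exp(-\eta\sum_{s<t}\hat\ell_{s,i})$ and play according to $\sigma_{t,I_t}$. Set
> $$\hat\ell_{t,i}=\frac{(1-r_t)\mathbf 1\{I_t=i\}}{(1-\sum_jp_j)\,\mu_{t,i}}.$$
> In mode "control $i$", also add $r_t$ to $Z_i$.
> 4. If $Z_i>b$ for a copy that has been active for $\tau$ rounds, retire it. Put $n=4p_i\tau$ and $\hat c_i=A(H/n)^\alpha$, and activate the next copy if one remains.

By induction, $\hat c_i\ge1$ and $n\le N_i\le H$ always hold. Hence $p_i\le1/(4M)$ and step 1 is well defined.

**Regret Decomposition.** Let $g_{t,i}=\mathbb E_{x\sim D_t}g(x,\sigma_{t,i})$ and $\bar g_t=\sum_i\mu_{t,i}g_{t,i}$. Write $p_{t,i}$ for the rate of base $i$ in round $t$. Then
$$R(T)=\underbrace{\mathbb E\sum_{t,i}p_{t,i}(g_{t,i}-\bar g_t)}_{\mathrm I}+\underbrace{\mathbb E\sum_t(\bar g_t-g_{t,i_\star})}_{\mathrm{II}}+\underbrace{\mathbb E\sum_tg_{t,i_\star}}_{\mathrm{III}}. \tag{3}$$
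Term I is the cost of training and term II is the regret of EXP3. Term III is the regret of the policies offered by the bounded base.

**Theorem 3.1 (informal version of Theorems 4.1, 5.1 and 5.5).** *The least overhead of a $k$-copy meta-algorithm is $A_\star$, up to logarithmic factors. For $M=2$, $\alpha=1/2$ and no candidate bounds, the best exponent $\nu$ in a guarantee $\widetilde O(c^2T^\nu)$ is as follows.*

| Meta-algorithm | i.i.d. contexts | $\lambda=2$ | $\lambda=\infty$ |
|---|---|---|---|
| Replay-free | $1/2$ [PDG24] | at least $2/3$ | at least $2/3$ |
| One copy | $1/2$ | $1/2$ | $3/5$ |
| $k$ copies | $1/2$ | $1/2$ | $(2k+1)/(4k+1)$ |

**Lower bounds.** Here is the idea for $M=2$, $\alpha=1/2$ and $\beta=2$. To rule out that a poorly performing base is $c$-bounded, the meta-algorithm needs a copy of the right age $n$.

- The accuracy $c/\sqrt n$ must be below the permitted regret per round, $Ac^2/\sqrt T$.
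- The allowance $c\sqrt n$ must be below $A\sqrt T$, which is all that can be spent when another base is optimal.

One copy therefore serves a range of coefficients of ratio $A^2$, and $k$ copies serve a range of ratio $A^{2k}$. The range to be served starts at $1$. It ends at $\Gamma$, or at $\lambda$ where replay takes over, or where $Ac^2\sqrt T$ reaches $T$. These give the three terms of (2). Section 5 makes this argument rigorous.

## 4 Regret Analysis

**Theorem 4.1.** *For $A\ge A_\star$, Algorithm 1 has overhead $140kLA$. Consequently, for every $k$, some $k$-copy meta-algorithm has overhead $280L^2A_\star$.*

**Bounding Term I.** The conditional mean of the increment of $Z_i$ in round $t$ is $p_{t,i}(g_{t,i}-\bar g_t)$. Term I is therefore the expected sum of the final values of all counters. Each is at most $b+1$, so
$$\mathrm I\le kM(b+1)\le19kLA\,MH^\alpha.$$

**Bounding Term II.** The estimate $\hat\ell_{t,i}$ is conditionally unbiased for one minus the mean reward of $\sigma_{t,i}$. Also $\mathbb E\sum_i\mu_{t,i}\hat\ell_{t,i}^2\le2M$. Lemma A.2 gives
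$$\mathrm{II}\le2\sqrt{MT\ln M}\le2L\,MH^\alpha.$$

**Bounding Term III.** We first follow a single copy.

**Lemma 4.2.** *Consider a copy of base $i_\star$ with rate $p$. After it has been active for $\tau$ rounds, put $n=4p\tau$ and $\bar n=\max\{n,1\}$. With probability at least $1-5/T$, the following hold for all $\tau$.*

1. *Summing over these $\tau$ rounds, $p\sum_tg_{t,i_\star}\le14Lc\,\bar n^\alpha$.*
2. *If the copy retires at this point, then $n\ge1$ and the new guess is smaller than $c$.*

*Proof.* We use the event of Definition 2.2 and four events from Lemma A.1.

By Lemma A.1(a), the numbers of training rounds and of control rounds of the copy are each at most $n/2+3L\le4L\bar n$. Apply Lemma A.1(b) to $\mathbf 1\{\text{train }i_\star\}\,g(x_t,\sigma_{t,i_\star})$. Together with boundedness, this gives
$$p\sum_tg_{t,i_\star}\le2c(4L\bar n)^\alpha+6L\le14Lc\,\bar n^\alpha .$$

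The increments of the counter have conditional means at most $pg_{t,i_\star}$, because $\bar g_t\ge0$. Their conditional second moments sum to at most $2pT\le H/2$. Lemma A.1(c) with $\theta=H^{-1/2}$ gives
$$Z_{i_\star}\le14Lc\,\bar n^\alpha+4LH^\alpha .$$
At retirement $Z_{i_\star}>18LAH^\alpha$, so $c\,\bar n^\alpha>AH^\alpha$. The counter is also at most the number of control rounds. Hence $4L\bar n>18L$, and so $n=\bar n$. It follows that $A(H/n)^\alpha<c$. ∎

*Proof of Theorem 4.1.* Work on the event that Lemma 4.2 holds for every activated copy of $i_\star$. Its complement contributes at most $5k$ to term III. On this event every guess for $i_\star$ is at most $c$.

Consider a copy with guess $\hat c$ and parameter $N$. If $N\ge1$, then $\bar n\le N$, and the rounds in which it is active contribute at most
$$\frac{4T}{N}\cdot14LcN^\alpha=56L\,c\,A\hat c^{\,\beta-1}TH^{\alpha-1}\le56LAc^\beta MH^\alpha . \tag{4}$$
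If $N<1$, the same bound holds because $T\le TN^{\alpha-1}$.

It remains to bound the rounds after all $k$ copies have retired. Put $Q=A^{1/(1-\alpha)}$. Let $\hat c_{(0)}=\gamma_{i_\star}$, and let $\hat c_{(m)}$ be the guess after the $m$-th retirement. Since $n\le N$ at each retirement,
$$\hat c_{(m)}\ge Q\,\hat c_{(m-1)}^{\,\rho}.$$
Write $\hat c_{(1)}=Q\xi$. Then $\xi\ge\gamma_{i_\star}\ge1$, and
$$c>\hat c_{(k)}\ge Q^S\xi. \tag{5}$$
Because $A\ge A_\star$, one of three cases holds.

*Case $Q^S\ge\Gamma$.* Then (5) contradicts Assumption 2.3, so the last copy never retires.

*Case $AQ^{\beta S}\ge H^{1-\alpha}$.* Then (5) gives $Ac^\beta MH^\alpha\ge T$, so the right side of (4) bounds the remaining rounds.

*Case $Q^{(\beta-1)S}\ge\lambda$.* Let $\tau_1$ and $n_1$ be the values of $\tau$ and $n$ at the first retirement. Since $g\ge0$, Assumption 2.1 and Lemma 4.2 give, for every remaining round $t$,
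$$g_{t,i_\star}\le\frac\lambda{\tau_1}\sum_{s\le\tau_1}g_{s,i_\star}\le56L\lambda c\,n_1^{\alpha-1}.$$
From $A(H/n_1)^\alpha=Q\xi$ we get
$$n_1^{\alpha-1}=AH^{\alpha-1}\xi^{(1-\alpha)/\alpha}\le AH^{\alpha-1}\xi^{\beta-1}.$$
By (5), $\lambda\xi^{\beta-1}\le c^{\beta-1}$. The right side of (4) again bounds the remaining rounds.

Thus $\mathrm{III}\le56L(k+1)Ac^\beta MH^\alpha+5k$. Adding the three terms proves the first claim.

For the second claim take $A=A_\star$ if $k\le L$. If $k>L$, use only $L$ copies. The value of (2) for $L$ copies is at most $H^{1/L}\le2$, while $A_\star\ge1$. ∎

## 5 Lower Bound

**Theorem 5.1.** *Every $k$-copy meta-algorithm with overhead $A$ satisfies*
$$A\ge\frac{A_\star}{200L^2(9L)^{\beta+1}}.$$
*This remains true if the guarantee is required only for two actions, Bernoulli rewards, and independent contexts whose distribution changes at most $L$ times.*

As in [Lat15] and [PPA+20, Theorem 5.3], we compare a problem in which exploration is wasteful with problems in which it would have paid off. As in the latter, a good base imitates a bad one for as long as its guarantee allows. The new ingredient is a sequence of phases that call for younger and younger copies, while each copy can only grow older.

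### Hiding the types of the contexts

Both of our lower bounds use a standard device. Each context has a *type* from a finite set, and the reward distributions depend on the context only through its type. The set $\mathcal X$ is partitioned uniformly at random into classes of size $T^4$, one for each type. In each round a type is drawn independently from a prescribed distribution, and $x_t$ is uniform in its class. The bases may depend on the partition. The meta-algorithm is not told the partition.

**Lemma 5.2.** *The joint law of the types and the contexts is within total variation $T^{-2}$ of the following law: the types are drawn as before, and $(x_t)_{t\le T}$ is an independent, uniformly random sequence of distinct contexts.*

*Proof.* Condition on the types. The contexts are distinct with probability at least $1-T^2/T^4$. Their law is invariant under permutations of $\mathcal X$, so given distinctness it is uniform. ∎

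We call the interaction under the second law the *idealized process*. It is well defined for as long as the policies of the bases depend on the partition only through the types of the earlier rounds. In it, the decision and the action of round $t$ are independent of the type of round $t$, given the past.

Passing to the idealized process changes an expected regret by at most $1/T$. A guarantee that holds for every partition also holds on average over partitions.

### The construction

Put $W=9L$ and $G=200L^2W^\beta$. Suppose, for a contradiction, that a meta-algorithm has overhead $A$ with $WGA\le A_\star$. Let
$$\bar A=GA,\qquad P=4\bar A^{1/(1-\alpha)}.$$
Since $1/(1-\alpha)\ge2$ and $W\ge9$, we have $WP\le A_\star^{1/(1-\alpha)}$ and $8\bar A\le A_\star$. By (2),
$$WP^S\le\Gamma,\qquad P^{(\beta-1)S}\le\lambda,\qquad8\bar AP^{\beta S}\le H^{1-\alpha}. \tag{6}$$
In particular $\lambda\ge\bar A^{1/\alpha}\ge4$, $T\ge8G$ and $k\le L$.

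For integers $j\ge0$ define
$$c_j=2^j,\qquad\Delta_j=\bar AH^{\alpha-1}c_j^\beta .$$
Let $B_0=\bar AH^\alpha$ and $J=\lfloor\log_2P^S\rfloor$. By (6), $J+1\le L$ and $\Delta_J\le1/8$. Split the $T$ rounds into consecutive *phases* $0,\dots,J$, each of length at least $T/(2L)$. Set $\gamma_i=1$ for every base.

**Environments.** A type is a pair $(z,h)\in\{0,1\}\times\{0,\frac14,1\}$, whose coordinates are drawn independently. In phase $l$, the label $z$ is Bernoulli with mean
$$\zeta_l=\frac13+\frac l{3L}\in\Big[\frac13,\frac23\Big].$$
The value $h$ is $1$ with probability $q$, is $0$ with probability $3q$, and is $\frac14$ otherwise. Its mean is $\frac14$ for every $q$. The actions are $0$ and $1$, and action $0$ always pays $\mathrm{Ber}(\frac12)$.

- In the *null environment*, $q=0$, and action $1$ pays $\mathrm{Ber}(\frac14)$ in every context.
- In *environment $j$*, for $0\le j\le J$, action $1$ pays $\mathrm{Ber}(h)$. Here $q=2\Delta_j/\lambda$ before phase $j$, and $q=\Delta_j$ from phase $j$ on.

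Between any two rounds, the law of $z$ changes by a factor of at most $2$. The law of $h$ changes by a factor of at most $\max\{\lambda/2,2\}=\lambda/2$. So Assumption 2.1 holds.

**Bases.** Base 1 always plays action $0$. Bases $2,\dots,M$ are *stallers*. A staller keeps an estimate $\hat l$ of the phase, initially $0$, and in every context plays action $1$ with probability $\Delta_{\hat l}$. It divides its training rounds into consecutive blocks of length $w=100L^3$. At the end of each block, it sets $\hat l$ to the index $l\le J$ for which $\zeta_l$ is closest to the mean label of the block.

The *null problem* consists of these bases in the null environment. Base 1 has zero regret there, so it is $1$-bounded.

For $i\ge2$, *problem $(i,j)$* consists of the same bases in environment $j$, except that base $i$ has a *guard*. As soon as the regret of a copy after $n\ge1$ training rounds exceeds $Wc_jn^\alpha-1$, the copy switches permanently to an optimal policy. Regret is measured here as in Definition 2.2. It grows by at most one per round, so base $i$ is $Wc_j$-bounded on every sequence of contexts. By (6), $Wc_j\le\Gamma$, so Assumption 2.3 holds.

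Let $\mathbb P_{\rm null}$ be the idealized law of the null problem. Let $\mathbb P_j$ be the idealized law in environment $j$ with no guard. Under $\mathbb P_j$, the value $h_t$ is used only to generate $r_t$, and it has mean $\frac14$. Therefore
$$\text{everything except }(h_t)_{t\le T}\text{ has the same law under }\mathbb P_j\text{ and }\mathbb P_{\rm null}. \tag{7}$$

### The null problem limits training

For a copy of a staller, let $N$ be its final age and let $l(s)$ be the phase of its $s$-th training round. Put
$$K(n)=\sum_{s=1}^n\Delta_{l(s)}.$$

**Lemma 5.3.** *There is an $i\ge2$ such that, with $\mathbb P_{\rm null}$-probability at least $1/2$, every copy of base $i$ has $K(N)\le B_0$ and never holds an estimate $\hat l$ above the current phase.*

*Proof.* Along the training rounds of a copy, the differences $z-\zeta_{l(s)}$ are martingale differences, each with a range of length one. Consider the event that a given block is completed and their mean over it is at least $1/(6L)$ in absolute value. By the Azuma–Hoeffding inequality, its probability is at most
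$$2\exp\big(-2w/(36L^2)\big)\le2T^{-7}.$$
There are at most $kMT/w\le T^2$ blocks to consider. With probability at least $1-2T^{-5}$, none of them has such a deviation.

On this event, each new estimate lies between the phases of the first and last rounds of its block. So $\hat l$ never exceeds the current phase. It equals the current phase in all but the first $2w$ training rounds of the copy in each phase. Write $\hat l(s)$ for the estimate used in the $s$-th training round. Since $\sum_{l\le J}\Delta_l\le1/4$ and $w\le G\le B_0$,
$$K(N)\le\sum_{s=1}^N\Delta_{\hat l(s)}+\frac{B_0}2. \tag{8}$$

In the null problem, training a staller has expected regret $\Delta_{\hat l}/4$. The idealized regret is at most $AMH^\alpha+1$. Hence some $i\ge2$ satisfies
$$\mathbb E_{\rm null}\sum_{\text{copies of }i}\ \sum_{s=1}^N\Delta_{\hat l(s)}\le\frac{4(AMH^\alpha+1)}{M-1}\le\frac{12B_0}{G}.$$
By Markov's inequality, the double sum exceeds $B_0/2$ with probability at most $24/G\le1/4$. Together with (8), this proves the lemma. ∎

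### Some coefficient escapes every copy

The next lemma is deterministic and is the core of the proof.

**Lemma 5.4.** *Suppose each of $k$ copies has $K(N)\le B_0$. Then there is a $j\in\{0,\dots,J\}$ such that, for every copy and every $n\le N$ with $l(n)\le j$,*
$$K(n)\le c_jn^\alpha\qquad\text{and}\qquad n\Delta_j/\lambda\le c_jn^\alpha. \tag{9}$$

*Proof.* Discard the copies with $N=0$. If none remain, there is nothing to prove. For any integer $j\ge0$, say that a copy *exposes* $c_j$ if $K(n)>c_jn^\alpha$ for some $n\le N$ with $l(n)\le j$.

*Step 1: each copy exposes a short range.* Suppose a copy exposes $c_j$ at age $n$. The sequence $l(s)$ is nondecreasing, so
$$n\Delta_j\ge n\Delta_{l(n)}\ge K(n)>c_jn^\alpha. \tag{10}$$
In particular $N^{1-\alpha}\Delta_j>c_j$.

Next put $m=(B_0/c_j)^{1/\alpha}$. Since $c_jn^\alpha<K(n)\le B_0$, we have $n<m$. Then (10) gives
$$\Delta_{l(n)}>c_jm^{\alpha-1}=B_0/m.$$
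Every later training round adds at least this much to $K$, so $N-n<m$. Hence $N<2m$, which gives $c_j<2B_0/N^\alpha$.

Attach to each copy the number $v>0$ defined by
$$N^{1-\alpha}\Delta_0\,v^{\beta-1}=1 .$$
Then $B_0/N^\alpha=\bar A^{1/(1-\alpha)}v^\rho$. The two inequalities just proved say that every coefficient exposed by the copy satisfies
$$v<c_j<Pv^\rho/2. \tag{11}$$

*Step 2: finding an unexposed coefficient.* Let $v_*$ be the least $v$ over the copies. We claim that some $j\le J$ has $c_j\le P^Sv_*$ and is exposed by no copy.

If $v_*\ge1$, take $j=0$. Suppose that $v_*<1$. Every copy has $N\le B_0/\Delta_0=H$, so
$$v_*\ge\bar A^{-1/(\beta-1)}\ge1/P.$$
Let $y$ be the largest power of two that is at most $Pv_*$. Then $y\ge1$ and $y>Pv_*^\rho/2$. By (11), the copy attaining $v_*$ exposes nothing from $y$ upward.

If another copy exposes $y$, its number satisfies $v<y$. Replace $y$ by the largest power of two that is at most $Py^\rho$. This increases $y$, and by (11) that copy also exposes nothing from the new $y$ upward. After at most $k-1$ replacements, no copy exposes $y$.

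Since $v_*<1$ and $\rho\ge1$, induction shows that the final value is at most $P^Sv_*\le P^S$. So $y=c_j$ for some $j\le J$, which proves the claim.

*Step 3: checking (9).* The first inequality holds because $c_j$ is not exposed. For the second, (6) gives
$$\frac{n^{1-\alpha}\Delta_j}{c_j}\le N^{1-\alpha}\Delta_0c_j^{\beta-1}=\Big(\frac{c_j}v\Big)^{\beta-1}\le P^{(\beta-1)S}\le\lambda. \qquad\blacksquare$$

### Proof of Theorem 5.1

Fix $i$ as in Lemma 5.3. Let $\mathcal E_j$ be the event that the conclusion of that lemma holds and that $j$ satisfies the conclusion of Lemma 5.4 for the copies of base $i$. There are at most $L$ values of $j$, so some fixed $j$ has $\mathbb P_{\rm null}(\mathcal E_j)\ge1/(2L)$. By (7), also $\mathbb P_j(\mathcal E_j)\ge1/(2L)$.

Under $\mathbb P_j$, the regret $g(x_t,\pi)$ of a staller in a training round has conditional mean $q/2+\Delta_{\hat l}/4$. Before phase $j$ we have $q/2=\Delta_j/\lambda$, and in phase $j$ we have $q/2=\Delta_j/2$.

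Consider a copy of base $i$ and an age $n$ with $l(n)\le j$. On $\mathcal E_j$, the conditional means over its first $n$ training rounds sum to at most
$$K(n)+n\Delta_j/\lambda\le2c_jn^\alpha .$$
Apply Lemma A.1(a) to each of the $k$ copies. On $\mathcal E_j$, outside an event of probability at most $kT^{-4}\le1/(4L)$, the regret of every copy at every such age is at most
$$4c_jn^\alpha+3L\le Wc_jn^\alpha-1 .$$

The idealized problem $(i,j)$ coincides with $\mathbb P_j$ until a guard first fires. So with probability at least $1/(4L)$, no guard fires before the end of phase $j$.

Take a round of phase $j$ and condition on a past in which no guard has fired. The action is independent of $h_t$, so its expected reward is at most $\frac12$. The best action has expected reward $\frac12+\frac{\Delta_j}2$. Sum over these rounds and apply Lemma 5.2 to the regret incurred up to the first firing of a guard. The regret in problem $(i,j)$, averaged over the partition, is at least
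$$\frac T{2L}\cdot\frac1{4L}\cdot\frac{\Delta_j}2-\frac1T=\frac{T\Delta_j}{16L^2}-\frac1T .$$
The assumed guarantee bounds the same quantity by
$$A(Wc_j)^\beta TH^{\alpha-1}=\frac{T\Delta_j}{200L^2}.$$
Since $T\Delta_j\ge G\ge200L^2$, this is a contradiction. Hence $A>A_\star/(WG)$. ∎

### A lower bound without replay

For $\lambda=2$, Theorem 4.1 gives the rate (1) with one copy and no candidate bounds. The next theorem shows that replay is essential to this. Here $M=2$ and $\gamma_1=\gamma_2=1$.

**Theorem 5.5.** *Let $T$ be a multiple of $4$, and let $B$ be an integer with $1\le B\le T/128$. Suppose a replay-free meta-algorithm has regret at most $B$ on every problem in which*

- *one base has zero regret, and*
- *the contexts are independent, and their distribution changes at most once, by a ratio of at most $2$.*

*Then it has regret at least $T/256-1$ on some problem with i.i.d. contexts and a $c$-bounded base, where $c=\max\{1,256B/T^\alpha\}$.*

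*Proof.* We use hidden types $y\in\{0,1\}$ and work in the idealized process, where the assumed regret bound is at most $2B$. The actions are the pairs $(i,n)$ with $i\in\{1,2\}$ and $n\le T$. Base $i$ plays $(i,n)$ in its $n$-th training round. Each action is one of three kinds:

- a *good* action pays $y$;
- a *weak* action pays $\mathrm{Ber}(y/2)$;
- a *dead* action pays $0$.

First suppose that all actions are good and $y\sim\mathrm{Ber}(\frac12)$ throughout. One of the two bases is then trained at least $T/4$ times in the first $T/2$ rounds with probability at least $1/2$. The construction is symmetric, so call it base 2, and call this event $\mathcal F$.

We define two families of problems.

- **Shifted problems $\mathbb P_\tau$**, for $T/2<\tau\le3T/4$ or $\tau=\infty$. The type is $\mathrm{Ber}(\frac12)$ before round $\tau$ and $\mathrm{Ber}(\frac14)$ from round $\tau$ on. The actions $(2,n)$ with $n>T/4$ are dead, and all others are good. Base 1 has zero regret.
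- **I.i.d. problems $\mathbb Q_m$**, for $1\le m\le T$. The type is always $\mathrm{Ber}(\frac12)$. The actions $(1,n)$ with $n\ge m$ are weak. The actions $(2,n)$ with $T/4<n\le T/4+64B$ are dead. All others are good. Base 2 has no regret up to age $T/4$ and at most $64B$ afterwards, so it is $c$-bounded.

The event $\mathcal F$ is decided before the shift and before any dead action is played. Hence $\mathbb P_\tau(\mathcal F)\ge1/2$.

Under $\mathbb P_\tau$, each dead action has expected regret at least $1/4$. The expected number played is therefore at most $8B$, and more than $64B$ are played with probability at most $1/8$. Under $\mathbb P_\infty$ each costs $1/2$, so the expected number is at most $4B$.

The laws $\mathbb P_\tau$ and $\mathbb P_\infty$ agree up to and including the choice of a base in round $\tau$. On $\mathcal F$, choosing base 2 in that round plays a dead action. Summing over $T/2<\tau\le3T/4$,
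$$\sum_\tau\mathbb P_\tau(\mathcal F,\ \text{base 2 is chosen in round }\tau)\le4B .$$

Let $\mathcal G_{\tau,m}$ be the event that $\mathcal F$ holds, round $\tau$ is the $m$-th training round of base 1, and the final age of base 2 is at most $T/4+64B$. The three estimates above give
$$\sum_{\tau,m}\mathbb P_\tau(\mathcal G_{\tau,m})\ge\frac T4\Big(\frac12-\frac18\Big)-4B\ge\frac T{16}.$$

Along any observed history in $\mathcal G_{\tau,m}$, the conditional laws of the rewards are the same under $\mathbb P_\tau$ and $\mathbb Q_m$. Base 1 pays $\mathrm{Ber}(\frac12)$ before round $\tau$ and $\mathrm{Ber}(\frac14)$ from then on. Base 2 pays $\mathrm{Ber}(\frac12)$ in its first $T/4$ training rounds, all of which precede $\tau$, and $0$ afterwards. Therefore
$$\mathbb Q_m(\mathcal G_{\tau,m})=\mathbb P_\tau(\mathcal G_{\tau,m}).$$

For fixed $m$ these events are disjoint, so some $m$ has $\mathbb Q_m(\bigcup_\tau\mathcal G_{\tau,m})\ge1/16$. On this union, the last $T/4$ actions are all weak or dead. The expected number of weak or dead actions under $\mathbb Q_m$ is thus at least $T/64$, and each has expected regret at least $1/4$. Lemma 5.2 and a suitable choice of the partition finish the proof. ∎

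## 6 Applications of the Lower Bounds

In this section $M=2$ and there are no candidate bounds.

### The Number of Restarts

**Corollary 6.1.** *Let $\lambda=\infty$. For regret $c^\beta T^\alpha\,\mathrm{polylog}(T)$, the number of copies that is necessary and sufficient is*

- *$\Theta(\log T/\log\log T)$ if $\beta=1/\alpha$;*
- *$\Theta(\log\log T)$ for any fixed $\beta>1/\alpha$.*

*Proof.* By Theorems 4.1 and 5.1, such a guarantee is possible exactly when $A_\star$ is polylogarithmic. By (2), this means $S=\Omega(\log T/\log\log T)$. In the first case $S=k$. In the second, $\rho>1$ and $S=\Theta(\rho^k)$. ∎

The logarithmically many copies used in earlier work are thus within a factor $\log\log T$ of what the rate (1) requires under arbitrary contexts. Accepting a worse polynomial in $c$ reduces the number exponentially, but never to a constant.

### Data-Driven Regret Balancing

Take $\alpha=1/2$. Suppose a replay-free meta-algorithm has overhead $A$ for $\lambda=2$. Apply Theorem 5.5 with $B=\lceil A\sqrt{2T}\rceil$, so that $c=O(A)$. Either $B>T/128$ or $A^{\beta+1}\sqrt T=\Omega(T)$. In both cases
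$$A=\Omega\big(T^{1/(2\beta+2)}\big).$$
For $\beta=2$ this is the exponent $2/3$ in Theorem 3.1.

An algorithm that keeps the i.i.d. rate does worse. The D³RB algorithm is replay-free. With i.i.d. contexts and parameter $d_{\min}=1$, it has regret $\widetilde O(dM\sqrt T+d^2\sqrt{MT})$ with probability $1-\delta$ [PDG24, Theorem 3.1]. Here $d\ge1$ is any number such that, for some base and every $n$, the context-averaged regrets of its first $n$ policies sum to at most $d\sqrt n$.

**Corollary 6.2.** *D³RB with $d_{\min}=1$ and $\delta=1/T$ has regret $\widetilde\Omega(T^{3/4})$ on a problem with one shift of ratio $2$ in which one base has zero regret. Algorithm 1 with $k=1$, $\beta=2$ and $A=\sqrt2$ has regret $O(\sqrt T\log T)$ on all such problems.*

*Proof.* Let $B$ be the worst-case regret of D³RB on these problems, rounded up to a positive integer. We may assume $B\le T/128$. In the problems $\mathbb Q_m$, base 2 satisfies the condition above with $d=\max\{1,256B/\sqrt T\}$. Theorem 5.5 then gives $\widetilde O(d^2\sqrt T)\ge T/256-1$, so $B=\widetilde\Omega(T^{3/4})$. The second claim is Theorem 4.1 with $c=1$. ∎

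## 7 Conclusion

The guarantee of Stochastic CORRAL can be attained with any one of i.i.d. contexts, candidate bounds and logarithmically many restarts. When all three are limited, (2) gives the unavoidable loss up to logarithmic factors. Without restarts or candidate bounds, replay is needed as soon as the context distribution changes by a factor of two.

We have not determined the logarithmic factors or the exact rate for replay-free meta-algorithms. Like those of [PPA+20], our lower bounds use bases built for the purpose. It remains open which standard bandit algorithms spend their regret allowance in the same way after a shift.

## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[ALNS17] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

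[AMM21] R. Arora, T. V. Marinov and M. Mohri. Corralling stochastic bandit algorithms. *AISTATS*, 2021.

[APS11] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[CDP20] A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

[JLR+23] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*, 2023.

[Lat15] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[MZ21] T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

[PDG22] A. Pacchiano, C. Dann and C. Gentile. Best of both worlds model selection. *NeurIPS*, 2022.

[PDG24] A. Pacchiano, C. Dann and C. Gentile. Data-driven online model selection with regret guarantees. *AISTATS*, 2024. arXiv:2306.02869.

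[PDGB20] A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

[PPA+20] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesvári. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020. Numbering follows the revised version of arXiv:2003.01704.

[ZN22] Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## A Ancillary Technical Results

Both lemmas are standard.

**Lemma A.1.** *Let $(Y_s)$ be an adapted sequence with conditional means $y_s$ and conditional second moments $m_s$. Each of the following holds with probability at least $1-T^{-4}$, simultaneously for all $t$.*

*(a) If $Y_s\in[0,1]$, then $\sum_{s\le t}Y_s\le2\sum_{s\le t}y_s+3L$.*

*(b) If $Y_s\in[0,1]$, then $\sum_{s\le t}y_s\le2\sum_{s\le t}Y_s+6L$.*

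*(c) If $|Y_s|\le1$ and $\theta\in(0,1]$ is fixed, then $\sum_{s\le t}Y_s\le\sum_{s\le t}(y_s+\theta m_s)+3L/\theta$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. On $[-1,1]$ we have $e^u\le1+u+u^2$. Hence the exponentials of
$$\sum_{s\le t}(Y_s-2y_s),\qquad\sum_{s\le t}(y_s/2-Y_s),\qquad\sum_{s\le t}(\theta Y_s-\theta y_s-\theta^2m_s)$$
are supermartingales in the respective cases. By Ville's inequality, each sum ever exceeds $3L$ with probability at most $e^{-3L}\le T^{-4}$. ∎

**Lemma A.2.** *Let $\hat\ell_t\in[0,\infty)^M$ and $\mu_{t,i}\propto\exp(-\eta\sum_{s<t}\hat\ell_{s,i})$. For every $j$,*
$$\sum_t\Big(\sum_i\mu_{t,i}\hat\ell_{t,i}-\hat\ell_{t,j}\Big)\le\frac{\ln M}\eta+\frac\eta2\sum_{t,i}\mu_{t,i}\hat\ell_{t,i}^2 .$$

*Proof.* Let $\Phi_t=\ln\sum_i\exp(-\eta\sum_{s\le t}\hat\ell_{s,i})$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\Phi_t-\Phi_{t-1}\le\sum_i\mu_{t,i}\big(-\eta\hat\ell_{t,i}+\eta^2\hat\ell_{t,i}^2/2\big).$$
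Sum over $t$, and use $\Phi_0=\ln M$ and $\Phi_T\ge-\eta\sum_t\hat\ell_{t,j}$. ∎
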